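# How to Evaluate Behavioral Models So That More Data Never Hurts

Claude

*Autonomous unpublished manuscript*

## Abstract

Which loss function should be used to compare models of human behavior? d'Eon et al. (2024) proposed five axioms, recommended squared L2 error, and asked whether further axioms could single out one loss. We show that two qualitative requirements single out one ranking. First, a model that wins on each of two datasets should win when they are pooled. Second, the chance of choosing the wrong one of two models should fall to zero as participants are added, without ever rising. We prove that every continuous loss with these properties ranks full-support models by likelihood. In particular, under any other continuous strictly proper scoring rule, there are two models whose comparison is made less accurate by a positive fraction of all additional participants. We also show that likelihood is minimax optimal for detecting Pareto improvements between misspecified models, that its error exponent characterizes it, and that a two-part version of KL divergence satisfies all five original axioms.

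## 1 Introduction

Behavioral game theorists compare models by running an experiment and computing each model's loss on the data. Different losses can name different winners, so the choice matters. d'Eon et al. (2024) approached this choice axiomatically. Their axioms admit an infinite family, the diagonal bounded Bregman divergences (DBBDs), and exclude the usual likelihood-based losses. They recommended squared L2 error and left open whether theory can identify a single best loss.

In this paper, we answer that question by studying a quantity their axioms do not address: the probability that a finite experiment names the right winner. One might expect this probability to improve with the size of the experiment. It need not. Under squared L2 error, a correct model can lose 12% of the time with nine participants and 35% of the time with ten. On panel data, a comparison that is 99% accurate with one participant can be close to a coin flip with a million.

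We propose two axioms. *Pooling consistency* asks that a verdict shared by two datasets survive when they are combined. It holds for every continuous scoring rule and every DBBD. *Sample-size monotonicity* asks that, when one of two models generates the data, the probability of choosing the other decrease to zero. Both axioms concern only the ranking that a loss induces, and neither asks for optimality or for any rate of convergence.

Our main result is that these axioms force the ranking by likelihood, for any number of actions. We then address two objections to this ranking. The first is that behavioral models are misspecified. We show that the guarantees of likelihood extend to every comparison in which one model is a Pareto improvement on the other. The second is that likelihood cannot distinguish among models that rule out an observed action. Reporting two numbers removes this problem.

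*The statistician's view: optimal tests.* The likelihood ratio test is optimal between two simple hypotheses (Neyman and Pearson 1933), so its average error cannot rise with more data. Our main theorem is a converse to this consequence. The error probabilities of discrete tests are known to oscillate with the sample size (Bahadur and Rao 1960; Chernick and Liu 2002). We use these oscillations as a tool and ask when they can cancel. Our treatment of misspecification uses the idea of a least favorable pair (Huber 1965).

*The forecaster's view: characterizations.* The logarithmic score has been characterized by locality (McCarthy 1956; Bernardo 1979) and by invariance under sufficient statistics (Jiao et al. 2014; Harremoës 2015). These results assume a scoring rule or a Bregman divergence, need at least three actions, and restrict what the loss may depend on. Haghtalab, Musco, and Waggoner (2019) and Aiyer et al. (2026) study how many observations a reliable comparison needs. Pooling consistency is a version of the axioms of Young (1975) and Gilboa and Schmeidler (2003), which lead to additive scores but do not tie those scores to a model's probabilities. Whitmeyer (2026) gives another axiomatic treatment of model selection.

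*The learning theorist's view: monotonicity.* Empirical risk minimization can get worse with more data (Loog, Viering, and Mey 2019), and classification algorithms can be modified to prevent this (Bousquet et al. 2022). That work fixes a loss and studies algorithms. To our knowledge, monotonicity has not previously been shown to determine the loss itself.

## 2 Setup and Existing Losses

Let $A=\{1,\dots,d\}$ be a set of $d\ge2$ actions. Let $\Delta$ be the set of distributions on $A$, let $\Delta^\circ$ be those with full support, and let $e_a$ be the point mass on $a$. A dataset $y\in A^n$ consists of independent draws from a true distribution $p$, and $\bar p(y)$ is its empirical distribution. The likelihood of a model $f\in\Delta$ is $f^n(y)=\prod_i f_{y_i}$. A loss assigns a value $L(f,y)$ in a totally ordered set, and the model with the lower value wins.

Write $f\succ_p g$, and call $f$ a *Pareto improvement* on $g$, if $f\ne g$ and each $f_a$ lies weakly between $g_a$ and $p_a$. The axioms of d'Eon et al. are as follows.

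- **Sample Pareto-alignment (SPA):** $f\succ_{\bar p(y)}g$ implies $L(f,y)<L(g,y)$.
- **Distributional Pareto-alignment (DPA):** $f\succ_p g$ implies $\mathbb E_{p^n}L(f,y)<\mathbb E_{p^n}L(g,y)$ for all $n$.
- **Empirical distribution sufficiency (EDS):** $L(f,y)$ depends on $y$ only through $\bar p(y)$.
- **Counterfactual Pareto-regularity (CPR):** for datasets of equal size, $\bar p(y)\succ_f\bar p(y')$ implies $L(f,y)<L(f,y')$.
- **Zero minimum (ZM):** $L(\bar p(y),y)=0$.

A *scoring rule* is a loss of the form $\frac1n\sum_iS(f,y_i)$. Examples are error rate, Brier score, and cross-entropy. A Bregman divergence differs from a scoring rule by a function of the data alone. Examples are squared L2 error $\|f-\bar p(y)\|_2^2$ and $\mathrm{KL}(\bar p(y)\|f)$. A DBBD is the Bregman divergence of $\sum_a\varphi(x_a)$ for a strictly convex $\varphi$ with bounded, continuous derivative. Mean absolute error (MAE) is $\|f-\bar p(y)\|_1$.

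**Definition 2.1.** A loss *ranks by likelihood* if, for all $f,g\in\Delta^\circ$, all $n$, and all $y\in A^n$,
$$L(f,y)\le L(g,y)\iff f^n(y)\ge g^n(y).$$

Negative log-likelihood (NLL), cross-entropy, and KL divergence all rank by likelihood.

## 3 Formalizing Reliable Comparisons

***Combining experiments.*** If two laboratories both find that $f$ beats $g$, pooling their data should not reverse the finding. We state this for all distributions and pooling weights, including irrational ones, and include continuity as a technical condition.

**Axiom (Pooling Consistency (PC)).** *There is a continuous $D:\Delta^\circ\times\Delta\to\mathbb R$ such that $L(\cdot,y)$ and $D(\cdot,\bar p(y))$ order $\Delta^\circ$ identically for every $y$, and the following holds. If $D(f,x)\le D(g,x)$ and $D(f,x')\le D(g,x')$, then the same inequality holds at $wx+(1-w)x'$ for all $w\in(0,1)$. It is strict there if it is strict at $x$ or at $x'$.*

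PC holds whenever $D$ can be taken continuous and linear in $x$. This covers continuous scoring rules and Bregman divergences of differentiable functions.

***Enlarging an experiment.*** Break ties by a fair coin, and let
$$\mathrm{lose}_n(f,g;p)=\Pr_{y\sim p^n}[L(f,y)>L(g,y)]+\tfrac12\Pr_{y\sim p^n}[L(f,y)=L(g,y)].$$
Suppose that one of $f$ and $g$ is chosen at random to generate the data. The loss then names the wrong model with probability
$$\mathrm{err}_n(f,g)=\tfrac12\,\mathrm{lose}_n(f,g;f)+\tfrac12\,\mathrm{lose}_n(g,f;g).$$
If $\mathrm{err}_{n+1}>\mathrm{err}_n$, an experimenter would do better by discarding the last participant unseen.

**Axiom (Sample-Size Monotonicity (SSM)).** *For all distinct $f,g\in\Delta$, the sequence $\mathrm{err}_n(f,g)$ is nonincreasing and tends to zero.*

SSM constrains a loss only in the case where one of the two models is correct. To describe misspecified comparisons, we also consider the worst-case probability of missing a Pareto improvement:
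$$\overline{\mathrm{err}}_n(f,g)=\tfrac12\sup_{p:\,f\succ_pg}\mathrm{lose}_n(f,g;p)+\tfrac12\sup_{p:\,g\succ_pf}\mathrm{lose}_n(g,f;p).$$
Since $f\succ_fg$, we always have $\overline{\mathrm{err}}_n\ge\mathrm{err}_n$.

## 4 The Likelihood Ranking

Our main theorem needs only full-support models and only a weak form of SSM.

**Theorem 4.1.** *Suppose that $L$ satisfies PC and that $\mathrm{err}_n(f,g)\to0$ for all distinct $f,g\in\Delta^\circ$. Then exactly one of the following holds.*

1. *$L$ ranks by likelihood.*
2. *For some $f,g\in\Delta^\circ$, the set of $n$ with $\mathrm{err}_{n+1}(f,g)>\mathrm{err}_n(f,g)$ has positive lower density.*

*If $d\ge3$, the same is true with $n+1$ replaced by $n+b$, for any fixed batch size $b\ge1$.*

**Corollary 4.2.** *Every loss satisfying PC and SSM ranks by likelihood. A scoring rule that is finite and continuous on $\Delta^\circ$ and satisfies SSM has the form $S(f,a)=-\gamma\log f_a+k_a$ there, with $\gamma>0$.*

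We defer the proofs to Appendix A. Briefly, PC makes each comparison a threshold test on a sample mean. When the averaged statistic is integer-valued, each of the two error probabilities oscillates with $n$. Their sum can be monotone only if they decay at the same exponential rate. Imposing this equality on nearby models first makes the underlying scores smooth, and then gives a differential equation that forces them to be logarithmic. The argument works for any fixed positive weights on the two errors, so reweighting them would not admit another loss.

We next show that the likelihood ranking is compatible with the original five axioms, provided that a loss may consist of two numbers.

**Definition 4.3.** With $x=\bar p(y)$, the *two-part KL divergence* is
$$L^*(f,y)=\Big(\sum_{a:f_a=0}x_a,\ \ \sum_{a:f_a>0}\big[x_a\log\tfrac{x_a}{f_a}-x_a+f_a\big]\Big).$$
Pairs are ordered lexicographically, and expectations are taken in each coordinate.

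The first part is the share of participants whom the model rules out. For a full-support model it is zero, and the second part is the usual KL divergence. Let
$$C(f,g)=\sup_{0<\lambda<1}\Big(-\log\sum_af_a^\lambda g_a^{1-\lambda}\Big)$$
be the information of Chernoff (1952).

**Theorem 4.4.** *$L^*$ satisfies SPA, DPA, EDS, CPR, ZM, PC, and SSM. For all $n$ and all distinct $f,g\in\Delta$, it has*
$$\overline{\mathrm{err}}_n(f,g)=\mathrm{err}_n(f,g)\le\tfrac12e^{-nC(f,g)}\le\tfrac12e^{-n\|f-g\|_1^2/8},$$
*and no loss has a smaller $\overline{\mathrm{err}}_n(f,g)$.*

Thus, among Pareto comparisons, misspecification can only help the likelihood. The last bound does not depend on the number of actions. The proof is in Appendix B.

Finally, asking for this rate of convergence gives a second characterization, which needs neither pooling nor continuity.

**Theorem 4.5.** *Suppose that $L$ satisfies EDS and that $\limsup_n\frac1n\log\mathrm{err}_n(f,g)\le-C(f,g)$ for all distinct $f,g\in\Delta$. Then, on every dataset containing at least two distinct actions, $f^n(y)>g^n(y)>0$ implies $L(f,y)<L(g,y)$.*

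For one pair of models, many tests attain the optimal rate. The proof in Appendix C uses the fact that a loss must order all models transitively.

## 5 Evaluating Existing Loss Functions

Table 1 summarizes the results. Its first row, apart from the last entry, is from d'Eon et al.

| | Error rate | MAE | Brier | Squared L2 | NLL, cross-entropy, KL | Two-part KL |
|---|:-:|:-:|:-:|:-:|:-:|:-:|
| All five original axioms | – | – | – | ✓ | – | ✓ |
| SSM | – | – | – | – | ✓ | ✓ |
| Optimal rate for $\mathrm{err}_n$ | – | – | – | – | ✓ | ✓ |

*Table 1: Losses and their finite-sample properties.*

*Error rate.* In large samples from $(0.6,0.4)$, error rate prefers the model $(0.9,0.1)$ to the truth. Its error therefore does not tend to zero.

*MAE, Brier score, and squared L2 error.* With two actions, these losses all choose the model nearest to the empirical frequency.

**Example 5.1.** An equilibrium model predicts that nobody cooperates. A behavioral model correctly predicts that 21% do, and wins if the observed share exceeds 10.5%. With nine participants it needs one cooperator, and loses with probability $0.79^9\approx0.12$. With ten it needs two, and loses with probability $0.79^{10}+10(0.21)(0.79^9)\approx0.35$. When the equilibrium model is correct, it always wins. The tenth participant therefore nearly triples the error.

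The cause is that these losses let a deterministic model survive a contradicting observation. No loss satisfying SPA and EDS can allow this without a similar failure.

**Proposition 5.2.** *Let $L$ satisfy SPA and EDS. Let $g=e_2$ and $f=\alpha e_1+(1-\alpha)e_2$, with $0<\alpha\le\frac12$. If $L(g,y)\le L(f,y)$ for some $y\in\{1,2\}^n$ containing action 1, then $L$ violates SSM.*

The proof is in Appendix D. The proposition applies to every real-valued loss that satisfies SPA and EDS and is continuous in the empirical distribution. Indeed, such a loss prefers $g$ at $e_2$ and hence near $e_2$. In particular, every DBBD violates SSM.

*Panel data.* d'Eon et al. suggest treating a participant's choices in several games as one joint action. With $m$ binary games there are $d=2^m$ joint actions, and the failure can be far larger. The next example adapts a construction that Haghtalab, Musco, and Waggoner (2019) give for the linear loss.

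**Example 5.3.** Write $d=2k+2$ with $k$ large, and let $\delta=k^{-1/2}$. Model $f$ gives actions 1 and 2 probabilities $0.01+\delta$ and $0.01-\delta$, and spreads the rest uniformly over $k$ other actions. Model $g$ swaps the first two probabilities and spreads the rest over the remaining $k$ actions. Squared L2 error chooses by the sign of $\sum_i(f-g)_{y_i}$, so $\mathrm{err}_1<0.01$.

Under $f$, the variable $(f-g)_{y_i}/\delta$ is bounded by 2, has mean $O(k^{-1/2})$, and has variance tending to $0.08$. The case of $g$ is symmetric. By the central limit theorem, $\mathrm{err}_n\to\frac12$ whenever $n\to\infty$ with $n=o(2^m)$. Likelihood has $\mathrm{err}_n\le\frac12(0.02)^n$.

*KL divergence.* On data with frequencies $(0.01,0.19,0.80)$, d'Eon et al. observe that KL gives infinite loss to both $(0,1,0)$ and the much better model $(0,0.2,0.8)$. The two-part KL divergence separates them, with first parts $0.81$ and $0.01$.

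## 6 Conclusions

We asked whether qualitative axioms can identify a single way to compare behavioral models. Among continuous, pooling-consistent losses, only the likelihood ranking has an error that falls to zero without ever rising. It is also minimax optimal for Pareto comparisons between misspecified models, and its two-part form meets the original alignment and interpretability axioms. We therefore recommend this form when the purpose of an evaluation is to choose between models.

*Limitations and Future Work.* The two-part loss is not real-valued, so it lies outside the original framework. It still penalizes a ruled-out observation severely, which Proposition 5.2 shows to be a price of SSM. Under misspecification, it is the worst-case error over Pareto comparisons that decreases monotonically. We make no such claim for each true distribution separately, or for arbitrarily contaminated data. Finally, we do not know whether PC can be weakened to EDS and continuity in Corollary 4.2.

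## References

Aiyer, S.; Mansour, Y.; Moran, S.; and Shao, H. 2026. A theoretical framework for statistical evaluability of generative models. arXiv:2604.05324.

Bahadur, R. R.; and Rao, R. R. 1960. On deviations of the sample mean. *Annals of Mathematical Statistics* 31.

Bernardo, J. M. 1979. Expected information as expected utility. *Annals of Statistics* 7.

Bousquet, O.; Daniely, A.; Kaplan, H.; Mansour, Y.; Moran, S.; and Stemmer, U. 2022. Monotone learning. In *COLT*.

Chernick, M. R.; and Liu, C. Y. 2002. The saw-toothed behavior of power versus sample size and software solutions. *The American Statistician* 56.

Chernoff, H. 1952. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics* 23.

Cover, T. M.; and Thomas, J. A. 2006. *Elements of Information Theory*, 2nd edition. Wiley.

d'Eon, G.; Greenwood, S.; Leyton-Brown, K.; and Wright, J. R. 2024. How to evaluate behavioral models. In *AAAI*. arXiv:2306.04778.

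Gilboa, I.; and Schmeidler, D. 2003. Inductive inference: An axiomatic approach. *Econometrica* 71.

Haghtalab, N.; Musco, C.; and Waggoner, B. 2019. Toward a characterization of loss functions for distribution learning. In *NeurIPS*.

Harremoës, P. 2015. Proper scoring and sufficiency. arXiv:1507.07089.

Huber, P. J. 1965. A robust version of the probability ratio test. *Annals of Mathematical Statistics* 36.

Jiao, J.; Courtade, T.; No, A.; Venkat, K.; and Weissman, T. 2014. Information measures: The curious case of the binary alphabet. *IEEE Transactions on Information Theory* 60.

Loog, M.; Viering, T.; and Mey, A. 2019. Minimizers of the empirical risk and risk monotonicity. In *NeurIPS*.

McCarthy, J. 1956. Measures of the value of information. *PNAS* 42.

Neyman, J.; and Pearson, E. S. 1933. On the problem of the most efficient tests of statistical hypotheses. *Philosophical Transactions of the Royal Society A* 231.

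Petrov, V. V. 1975. *Sums of Independent Random Variables*. Springer.

Whitmeyer, M. 2026. How to pick a model if you must. arXiv:2610.38170.

Young, H. P. 1975. Social choice scoring functions. *SIAM Journal on Applied Mathematics* 28.

## Appendix A: Proofs of Theorem 4.1 and Corollary 4.2

The two alternatives are exclusive because the error of the likelihood ranking is nonincreasing (Appendix B). Fix $b\ge1$, with $b=1$ if $d=2$. Throughout this appendix, we assume the hypotheses of Theorem 4.1 and that alternative 2 fails for this $b$. We show that $L$ ranks by likelihood. Open subsets of $\Delta^\circ$ are open relative to the affine hull of $\Delta$.

### A.1 Comparisons are linear

**Lemma A.1.** *For distinct $f,g\in\Delta^\circ$, there is a unique unit vector $Z(f,g)\in\mathbb R^d$ such that $D(g,x)-D(f,x)$ has the sign of $Z(f,g)\cdot x$ for all $x\in\Delta$. It is continuous in $(f,g)$ and satisfies $Z(f,g)\cdot f>0>Z(f,g)\cdot g$.*

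*Proof.* Let $X_+$, $X_0$, and $X_-$ be the subsets of $\Delta$ on which $f$ wins, ties, and loses under $D$. They are convex by PC. Both $X_+$ and $X_-$ are nonempty, since otherwise $\mathrm{err}_n\ge\frac14$. Hence some unit vector $Z$ has $Z\cdot x\ge0$ on $X_+$ and $Z\cdot x\le0$ on $X_-$. By PC, every point of $X_0$ is a limit of points of $X_+$ and of points of $X_-$, so $Z$ vanishes on $X_0$. Thus $f$ wins where $Z\cdot x>0$ and loses where $Z\cdot x<0$.

Suppose $Z\cdot f\le0$. Under $f$, the variable $Z_{y_i}$ then has either negative mean, or zero mean and positive variance. In both cases $\liminf_n\mathrm{lose}_n(f,g;f)\ge\frac12$, a contradiction. So $Z\cdot f>0$, and likewise $Z\cdot g<0$. Every zero of $Z$ in $\Delta$ is now a limit of points of both signs, and is therefore a tie by continuity.

The hyperplane $Z^\perp$ meets the open positive orthant, so the ties span it. This gives uniqueness. If $(f_j,g_j)\to(f,g)$, any limit point $Z'$ of $Z(f_j,g_j)$ is nonnegative on $X_+$ and nonpositive on $X_-$, by continuity of $D$. Hence $Z'=Z$. ∎

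Let $H(f,g)$ be the hyperplane $\{Z(f,g)\cdot x=0\}$ in the affine hull of $\Delta$. Call three distinct models a *tied triple* if they all tie at some $x\in\Delta^\circ$.

**Lemma A.2.** *For distinct $f,g,h\in\Delta^\circ$, we have $H(f,g)\ne H(g,h)$. Being a tied triple is an open condition, and every tied triple satisfies*
$$Z(f,h)=\alpha Z(f,g)+\beta Z(g,h)\quad\text{for some }\alpha,\beta>0.$$

*Proof.* If the two hyperplanes coincided, transitivity of ties would make $H(f,h)$ the same hyperplane. It would strictly separate every two of three points, which is impossible.

So $Z(f,g)$ and $Z(g,h)$ are linearly independent, and a common zero in the open orthant persists under small perturbations. Given one such zero, the common zeros in $\Delta^\circ$ span the common kernel. The vector $Z(f,h)$ vanishes on them, so it is a linear combination as stated. Near a common zero there is a point at which $f$ beats $g$ and $g$ ties $h$. There $f$ beats $h$, so $\alpha>0$. Similarly, $\beta>0$. ∎

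### A.2 Error exponents must balance

Call $u\in\mathbb Z^d$ *primitive* if the differences $u_a-u_{a'}$ have greatest common divisor 1. For a given $u$, write
$$I_f(\theta)=\sup_{\lambda\in\mathbb R}\Big(\lambda\theta-\log\sum_af_ae^{\lambda u_a}\Big).$$
We use the local limit theorem (Petrov 1975, Chapter VII). Let $U_n$ be a sum of $n$ i.i.d. integer-valued variables with mean $\theta$, finite variance $\sigma^2>0$, and maximal span 1. Then
$$\sup_{k\in\mathbb Z}\Big|\sigma\sqrt{2\pi n}\,\Pr[U_n=k]-e^{-(k-n\theta)^2/(2n\sigma^2)}\Big|\to0.$$

**Lemma A.3.** *Suppose $Z(f,g)$ is a positive multiple of $u-\theta\mathbf 1$, with $u$ primitive and $\theta$ irrational. Suppose also that $j<b\,u\cdot g$ and $b\,u\cdot f<j+1$ for an integer $j$. Then $I_f(\theta)=I_g(\theta)$.*

*Proof.* Lemma A.1 gives $u\cdot g<\theta<u\cdot f$. With $U_n=\sum_iu_{y_i}$, there are no ties, and
$$2\,\mathrm{err}_n=\Pr_g[U_n>n\theta]+\Pr_f[U_n<n\theta].$$
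Suppose the exponents differ. After exchanging $f$ and $g$ and negating $u$ and $\theta$ if necessary, we have $I:=I_g(\theta)<I_f(\theta)$.

Choose $\lambda>0$ so that $u$ has mean $\theta$ under $\tilde g_a\propto g_ae^{\lambda u_a}$. Then $I=\lambda\theta-\log\sum_ag_ae^{\lambda u_a}$. Writing $\{\cdot\}$ for the fractional part,
$$\Pr_g[U_n>n\theta]=e^{-nI+\lambda\{n\theta\}}\sum_{i\ge1}e^{-\lambda i}\Pr_{\tilde g}\big[U_n=\lfloor n\theta\rfloor+i\big].$$
By the local limit theorem and dominated convergence, $\sqrt n$ times the sum tends to a positive constant. The other error probability is at most $e^{-nI_f(\theta)}$, which is negligible in comparison. Thus, for some $c>0$,
$$\mathrm{err}_n=(c+o(1))\,n^{-1/2}e^{-nI+\lambda\{n\theta\}}.$$
Consider those $n$ with $\{n\theta\}<j+1-b\theta$. They have positive density, since $n\theta$ is equidistributed modulo 1. They satisfy $\{(n+b)\theta\}=\{n\theta\}+b\theta-j$. Along these $n$, Jensen's inequality gives
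$$\frac{\mathrm{err}_{n+b}}{\mathrm{err}_n}\to e^{-\lambda j}\Big(\sum_ag_ae^{\lambda u_a}\Big)^b\ge e^{\lambda(b\,u\cdot g-j)}>1.$$
This is alternative 2, a contradiction. ∎

*Proof of Theorem 4.1 for $d=2$.* Here $H(f,g)$ is a point $(\theta,1-\theta)$ strictly between $f$ and $g$. For fixed $f$, it is continuous and injective in $g$, so $\theta$ is irrational for all but countably many $g$. For these $g$, apply Lemma A.3 with $u=e_1$ and $j=0$, ordering the two models by their first coordinates. It gives
$$\mathrm{KL}\big((\theta,1-\theta)\|f\big)=\mathrm{KL}\big((\theta,1-\theta)\|g\big).$$
By continuity this holds for all $g\ne f$. The loss therefore switches between the two models exactly where the likelihood does, and in the same direction. ∎

From now on, let $d\ge3$.

### A.3 Comparisons come locally from scores

Say that vectors $s(f),s(g)\in\mathbb R^d$ *represent* the pair $(f,g)$ if $s(f)-s(g)$ is a positive multiple of $Z(f,g)$. The next lemma builds such vectors from triples, in the spirit of Gilboa and Schmeidler (2003), but without their diversity axiom. We use Brouwer's invariance of domain: a continuous injection from an open subset of $\mathbb R^k$ into $\mathbb R^k$ is a homeomorphism onto an open set.

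**Lemma A.4.** *Every $f_0\in\Delta^\circ$ has a convex open neighborhood $N$ with a continuous $s:N\to\mathbb R^d$ representing all pairs in $N$.*

*Proof.* Lemma A.2 gives two rules.

*Extension.* If one pair of a tied triple is represented, exactly one vector for the third model represents the other two pairs. This vector varies continuously with the third model.

*Closure.* Suppose $(f,g,h)$ is a tied triple and both $(f,h)$ and $(h,g)$ are represented. Then, for some $\alpha,\beta>0$,
$$Z(f,g)=\beta\big(s(f)-s(g)\big)+(\alpha-\beta)\big(s(f)-s(h)\big).$$
So either $(f,g)$ is represented, or $s(h)$ lies in $s(f)+\operatorname{span}\{Z(f,g),\,s(f)-s(g)\}$. This affine space has dimension at most two, contains $s(f)$ and $s(g)$, and does not depend on $h$. Hence $(f,g)$ is represented whenever $s(f)$, $s(g)$, and the vectors $s(h)$ of several such models are not coplanar.

*Choosing reference models.* Let $\pi(g)$ be the point of $H(f_0,g)$ nearest to $f_0$, and set $\pi(f_0)=f_0$. This map is injective by Lemma A.2. It is continuous, including at $f_0$, because $H(f_0,g)$ crosses the segment from $f_0$ to $g$. By invariance of domain, every hyperplane that passes close enough to $f_0$ without containing it equals $H(f_0,h)$ for some $h$. This $h$ depends continuously on the hyperplane.

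Fix four pairwise nonparallel normal directions in the affine hull of $\Delta$, and a unit direction $\omega$ orthogonal to none of them. For small $\rho>0$, the hyperplanes with these normals through $f_0+\rho\omega$ equal $H(f_0,h_1),\dots,H(f_0,h_4)$ for some models $h_i$. All five models tie at that point. Perturb the hyperplanes slightly, using $d\ge3$, to obtain these properties for $f=f_0$:

(i) every three of $f,h_1,\dots,h_4$ form a tied triple;

(ii) every three of the vectors $Z(f,h_i)$ are linearly independent.

Both properties persist for $f$ in a small ball $N$ around $f_0$. We can also ensure:

(iii) for distinct $f,g\in N$, the triple $(f,g,h_i)$ is tied for at least three values of $i$.

To see this, take $N$ so small that $H(f,g)$ and all $H(f,h_i)$ pass within $2\rho$ of $f_0$. The angles between the $H(f,h_i)$ are at least some $2\eta>0$ that does not depend on $\rho$. So $H(f,g)$ makes an angle of at least $\eta$ with three of them, and meets each of these within $4\rho/\sin\eta$ of $f_0$. These intersection points lie in $\Delta^\circ$ if $\rho$ was chosen small enough.

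*Constructing $s$.* Fix $f\in N$. Represent $(f,h_1)$ arbitrarily and extend to $h_2,h_3,h_4$. By (ii), the vectors of $f,h_1,h_i,h_j$ are not coplanar for distinct $i,j\ge2$. Closure therefore represents $(h_i,h_j)$ too.

Translate and rescale so that $s(h_2)=0$ and $s(h_1)=Z(h_1,h_2)$. By the extension rule, $s(h_3)$ and $s(h_4)$ do not depend on $f$, and $s(f)$ is continuous in $f$. Finally, for distinct $f,g\in N$, apply closure to the three models from (iii). By (ii), it shows that $(f,g)$ is represented. ∎

### A.4 The scores are logarithmic

We need an elementary fact about parallel chords. Suppose that $P$ and $P'$ map a set into a vector space, that $P$ sends any three distinct elements to noncollinear points, and that
$$P'(t)-P'(t')=c_{tt'}\big(P(t)-P(t')\big)\quad\text{for all }t\ne t'.$$
Then $c_{tt'}$ is constant. Indeed, two sides of a triangle are linearly independent, so the three ratios in any triangle agree.

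**Lemma A.5.** *Let $N$ and $s$ be as in Lemma A.4. Then $s(f)_a=\gamma\log f_a+k_a$ on $N$, for constants $\gamma>0$ and $k_a$.*

*Proof.* Assume first that $bf_a\notin\mathbb Z$ for all $f\in N$ and all $a$. This is automatic when $b=1$.

**Step 1: a change of coordinates.** For $f\ne g$, the vector $s(f)-s(g)$ is nonconstant by Lemma A.1. So $(f,t)\mapsto s(f)+t\mathbf 1$ is injective on $N\times\mathbb R$. By invariance of domain, it is a homeomorphism onto a connected open set $\Omega\subseteq\mathbb R^d$. Write its inverse as $(F,G)$, so that
$$s(F(z))=z-G(z)\mathbf 1.$$
Adding $t\mathbf 1$ to $z$ leaves $F$ unchanged and adds $t$ to $G$. The inequalities of Lemma A.1 give
$$F(z)\cdot(z'-z)\le G(z')-G(z)\le F(z')\cdot(z'-z).$$
Since $F$ is continuous, $\nabla G=F$.

Take a nonconstant $u$ and an interval of $t$ on which $z+tu\in\Omega$. Put $f_t=F(z+tu)$ and $\Lambda(t)=G(z+tu)$. For $t>t'$,
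$$s(f_t)-s(f_{t'})=(t-t')(u-\theta\mathbf 1),\qquad\theta=\frac{\Lambda(t)-\Lambda(t')}{t-t'}.$$
Lemma A.1 shows that $\Lambda'(t)=u\cdot f_t$ is strictly increasing. Hence $\theta$ is strictly increasing in $t$, and is irrational for all but countably many $t$. If $u$ is primitive and $b\,u\cdot f_t\notin\mathbb Z$ throughout the interval, Lemma A.3 and continuity give
$$I_{f_t}(\theta)=I_{f_{t'}}(\theta)\quad\text{for all }t>t'.\tag{1}$$

**Step 2: smoothness.** Take $u=e_a$, and let
$$r(t)=\log\frac{f_{t,a}}{1-f_{t,a}},\qquad R(t)=-\log(1-f_{t,a}).$$
In this case $I_f(\theta)$ is the binary KL divergence between $\theta$ and $f_a$. Equation (1) becomes
$$R(t)-R(t')=\theta\,\big(r(t)-r(t')\big).$$
So the chords of $(r(t),R(t))$ are parallel to those of the strictly convex curve $(t,\Lambda(t))$. It follows that $r$ is affine, with a slope $c_a(z)>0$. This slope is continuous in $z$, since it is a difference quotient over a fixed short step. It is locally constant in the direction $e_a$, and
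$$\partial_aF_a=c_aF_a(1-F_a).$$
By induction, every pure derivative $\partial_a^kG$ with $k\ge1$ exists and is a polynomial in $c_a$ and $F_a$. All of these derivatives are therefore continuous.

Multiply $G$ by a smooth cutoff compactly supported in $\Omega$. Integration by parts in each coordinate shows that the Fourier transform of the product decays faster than every power. Hence $G\in C^\infty(\Omega)$.

**Step 3: a polynomial identity.** Fix $z$ such that the coordinates of $p=F(z)$ are linearly independent over $\mathbb Q$. Such $z$ are dense in $\Omega$. Define the following homogeneous polynomials in $u$:
$$V=\sum_ap_a(u_a-p\cdot u)^2,\qquad M=\sum_ap_a(u_a-p\cdot u)^3,$$
$$Q=\Lambda''(0),\qquad T=\Lambda'''(0),\qquad W=\frac{\mathrm d}{\mathrm dt}\operatorname{Var}_{f_t}(u)\Big|_{t=0}.$$
None of them changes when a constant is added to $u$. For primitive $u$, our choice of $p$ ensures $b\,u\cdot p\notin\mathbb Z$. Thus (1) holds for $t'=0$ and small $t>0$.

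At the mean of $u$, the rate function $I_p$ and its first derivative vanish. Its next two derivatives are $1/V$ and $-M/V^3$. So
$$I_p(u\cdot p+\delta)=\frac{\delta^2}{2V}-\frac{M\delta^3}{6V^3}+O(\delta^4).$$
The same expansion holds uniformly for $f_t$, whose variance is $V+tW+O(t^2)$ and whose third central moment is $M+O(t)$. Also,
$$\theta-u\cdot p=\frac{Qt}2+\frac{Tt^2}6+O(t^3),\qquad\theta-u\cdot f_t=-\frac{Qt}2-\frac{Tt^2}3+O(t^3).$$
Substituting gives
$$I_p(\theta)=\frac{Q^2t^2}{8V}+\Big(\frac{QT}{12V}-\frac{MQ^3}{48V^3}\Big)t^3+O(t^4),$$
$$I_{f_t}(\theta)=\frac{Q^2t^2}{8V}+\Big(\frac{QT}{6V}-\frac{Q^2W}{8V^2}+\frac{MQ^3}{48V^3}\Big)t^3+O(t^4).$$
Equating the cubic terms,
$$Q\,\big(2V^2T-3VQW+MQ^2\big)=0.$$
Every nonconstant rational vector becomes primitive after a shift and a rescaling, so this is an identity of polynomials. Step 2 gives $Q(e_1)>0$, so $Q$ is not the zero polynomial. Therefore $V$ divides $MQ^2$.

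**Step 4: solving the identity.** The form $V$ is positive semidefinite of rank $d-1\ge2$, so it is irreducible over $\mathbb R$. It must divide $M$ or $Q$.

On the indicator of a nonempty proper subset $E\subset A$, we have $M/V=1-2p(E)$. These values are not additive over $E=\{1\}$, $\{2\}$, and $\{1,2\}$, so $M/V$ is not a linear form. Hence $V$ divides $Q$, and the two quadratic forms are proportional. By continuity, for every $z\in\Omega$,
$$\nabla^2G=c(z)\big(\operatorname{diag}F-FF^{\top}\big),$$
where $c$ is smooth and positive. Equivalently, $\nabla\log F_a=c\,(e_a-F)$.

It follows that $c\,(e_a-e_{a'})$ is a gradient field. Its Jacobian is symmetric, so $\nabla c$ is parallel to $e_a-e_{a'}$ for every $a\ne a'$. Since $d\ge3$, this forces $\nabla c=0$. Thus $c$ is constant, and so is $\log F_a-c\,(z_a-G)$. As $z_a-G(z)=s(F(z))_a$, the claim follows with $\gamma=1/c$.

**Step 5: removing the initial assumption.** In general, the hyperplanes $\{bf_a\in\mathbb Z\}$ cut $N$ into finitely many convex open cells. Steps 1–4 apply on each cell. A wall between adjacent cells has dimension $d-2\ge1$, so some coordinate varies along it. Continuity of $s$ on the wall forces the two cells to share $\gamma$, and then every $k_a$. Any two cells are joined by a chain of adjacent cells, so one formula holds on all of $N$. ∎

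*Proof of Theorem 4.1 for $d\ge3$.* Fix $x\in\Delta^\circ$. By Lemmas A.4 and A.5, every model has a neighborhood that $D(\cdot,x)$ and $\mathrm{KL}(x\|\cdot)$ order identically.

Each positive level set of $\mathrm{KL}(x\|\cdot)$ bounds a compact convex body of dimension $d-1\ge2$ in $\Delta^\circ$, and so is connected. The function $D(\cdot,x)$ is locally constant on this level set, hence constant. Along a ray from $x$ to the boundary, KL increases strictly from zero to infinity, so $D(\cdot,x)$ increases strictly as well. The two functions therefore order all of $\Delta^\circ$ identically.

This holds for every $x\in\Delta^\circ$, so $Z(f,g)$ is a positive multiple of $\log f-\log g$. By Lemma A.1, $L$ ranks by likelihood on every dataset. ∎

*Proof of Corollary 4.2.* The first claim is immediate. For a scoring rule, it shows that $S(g,\cdot)-S(f,\cdot)$ is a positive multiple of $\log f-\log g$. No three of the vectors $\log f$ are collinear, because $\sum_ae^{z_a}$ is strictly convex. By the fact about parallel chords, the multiple is a constant $\gamma$. ∎

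## Appendix B: Proof of Theorem 4.4

**EDS, ZM, and PC.** These are immediate, with $D(f,x)=\mathrm{KL}(x\|f)$ for PC.

For the next three axioms, let $\kappa(x,t)=x\log(x/t)-x+t$, with $\kappa(0,t)=t$ for $t\ge0$. Where it is finite, $\kappa$ strictly decreases as either argument moves toward the other.

**SPA.** Let $f\succ_xg$. If $f_a=0<g_a$, then $x_a=0$. If $g_a=0<f_a$, then $x_a>0$. So the first part of $L^*$ strictly favors $f$ if there is an action of the second kind. Otherwise the first parts agree, and the second parts satisfy
$$\sum_{a:g_a>0}\kappa(x_a,f_a)<\sum_{a:g_a>0}\kappa(x_a,g_a).$$

**DPA.** Use the same two cases with $p$ in place of $x$. The first part is linear in $\bar p(y)$. In the second case, the difference of the second parts is almost surely $\sum_{a:f_a>0}\bar p(y)_a\log(f_a/g_a)$, which is also linear. Taking expectations therefore reduces to the preceding argument.

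**CPR.** Moving the data toward $f$ weakly decreases every summand of both parts, and strictly decreases at least one.

**SSM and optimality.** Every loss satisfies
$$\overline{\mathrm{err}}_n\ge\mathrm{err}_n\ge\tfrac12\sum_{y\in A^n}\min\{f^n(y),g^n(y)\}.\tag{2}$$
The loss $L^*$ attains the second bound, because it chooses a model of maximum likelihood whenever either likelihood is positive. The bound is nonincreasing in $n$, since
$$\sum_a\min\{f^n(y)f_a,\,g^n(y)g_a\}\le\min\{f^n(y),g^n(y)\}.$$
Bounding each minimum by a weighted geometric mean gives $\mathrm{err}_n\le\frac12e^{-nC(f,g)}$. By Cauchy–Schwarz, $\sum_a\sqrt{f_ag_a}\le(1-\|f-g\|_1^2/4)^{1/2}$, so $C(f,g)\ge\|f-g\|_1^2/8$.

**Misspecification.** Let $f\succ_pg$, and put $\ell_a=\log(f_a/g_a)$, with $\ell_a=0$ when both probabilities vanish. The value $-\infty$ has probability zero under both $p$ and $f$. On datasets without it, $L^*$ chooses by the sign of $\sum_i\ell_{y_i}$.

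We have $p_a\ge f_a$ wherever $\ell_a>0$, and $p_a\le f_a$ wherever $\ell_a<0$. Thus $p(\ell>t)\ge f(\ell>t)$ for $t\ge0$, and $p(\ell\le t)\le f(\ell\le t)$ for $t<0$. So $\ell$ is stochastically larger under $p$ than under $f$, and the same holds for a sum of independent copies. Therefore $\mathrm{lose}_n(f,g;p)\le\mathrm{lose}_n(f,g;f)$. By symmetry, $L^*$ attains the first bound in (2) as well. ∎

## Appendix C: Proof of Theorem 4.5

Fix the dataset, let $x$ be its empirical distribution, and let $B$ be the support of $x$. Write $K(h)=\mathrm{KL}(x\|h)$. We will connect $f$ to $g$ by a chain in which each model beats the next on this dataset.

**A sufficient condition for winning.** If $K(h)<C(h,h')$, then $h$ beats $h'$. Otherwise, EDS and the standard bound on the probability of a type (Cover and Thomas 2006, Theorem 11.1.4) would give, for infinitely many $n$,
$$\mathrm{err}_n(h,h')\ge\tfrac14\Pr_{y\sim h^n}[\bar p(y)=x]\ge\tfrac14(n+1)^{-d}e^{-nK(h)}.$$
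This contradicts the assumed rate.

Let $X=\{\xi\in\mathbb R^B:x\cdot\xi=0\}$ and $\psi(\xi)=\log\sum_{a\in B}x_ae^{\xi_a}$. On $X$, the function $\psi$ increases from zero to infinity along each ray, and Hoeffding's lemma gives $\psi(\xi)\le\frac12\|\xi\|_2^2$. Every model with $K(h)<\infty$ can be written on $B$ as $h_a=x_ae^{\xi_a-K(h)}$ with $\xi\in X$.

Suppose $h$ and $h'$ have vectors $\xi$ and $\xi'$, and at least one of them is supported on $B$. Then, for $0<\lambda<1$,
$$C(h,h')\ge\lambda K(h)+(1-\lambda)K(h')-\psi\big(\lambda\xi+(1-\lambda)\xi'\big).$$
So $h$ beats $h'$ if some $\lambda\in(0,1)$ satisfies
$$\tfrac12\|\lambda\xi+(1-\lambda)\xi'\|_2^2<(1-\lambda)\big(K(h')-K(h)\big).\tag{3}$$
When $K(h)<K(h')$, this holds if $\xi$ and $\xi'$ point in opposite directions. It also holds if $\xi=0$, by taking $\lambda$ near 1, or if $\xi'=0$, by taking $\lambda$ near 0.

**The chain.** For a unit vector $\omega\in X$ and $r>0$, choose $\rho>0$ with $\psi(\rho\omega)=r$. Let $h(\omega,r)$ be the model on $B$ with probabilities $x_ae^{\rho\omega_a-r}$. It has $K=r$ and $\xi=\rho\omega$.

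Choose $K(f)<r<r'<K(g)$. By the cases just noted, $f$ beats some $h(\omega,r)$, and some $h(\omega',r')$ beats $g$. It remains to connect these two models. If $|B|=2$, then $\omega'=\pm\omega$, and one or two reversals of direction suffice.

If $|B|\ge3$, take an even $m$ and unit vectors $\omega=\omega_0,\dots,\omega_m=\omega'$ in $X$ with consecutive distances at most $\pi/m$. Set
$$h_i=h\big((-1)^i\omega_i,\ r+i(r'-r)/m\big).$$
The corresponding radii $\rho_i$ lie in a compact subset of $(0,\infty)$ that does not depend on $m$. For the pair $(h_i,h_{i+1})$, take $\lambda=\rho_{i+1}/(\rho_i+\rho_{i+1})$. The left side of (3) is $O(m^{-2})$, and the right side is at least a positive constant times $m^{-1}$. For large $m$, each $h_i$ therefore beats $h_{i+1}$. By transitivity, $f$ beats $g$. ∎

## Appendix D: Proof of Proposition 5.2

By SPA, $g$ wins when action 1 is absent, and $f$ wins when the share of action 1 is at least $\alpha$. Choose a dataset as in the statement with the smallest size $n$, and let $k$ be its count of action 1. Then $1\le k<\alpha n$, so $n\ge3$. By minimality,
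$$2\,\mathrm{err}_{n-1}=(1-\alpha)^{n-1}.$$
By EDS, $g$ is chosen with probability at least $\frac12$ on every dataset in $\{1,2\}^n$ with count $k$. Binomial probabilities increase up to $\alpha n$, so count $k$ is at least as likely under $f$ as count 1. Hence
$$2\,\mathrm{err}_n\ge(1-\alpha)^n+\tfrac12n\alpha(1-\alpha)^{n-1}>(1-\alpha)^{n-1}=2\,\mathrm{err}_{n-1},$$
which violates SSM. ∎
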